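\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\wto}{\rightharpoonup}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\qede}{\hspace*{\fill}$\Diamond$\medskip}

\title[The Cyclic Douglas--Rachford Dichotomy]{A Short Proof of the Cyclic Douglas--Rachford Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of Borwein and Tam's dichotomy theorem for the cyclic Douglas--Rachford method on closed convex sets which need not intersect. It uses only the variational characterization of projections and the weak compactness of closed balls.
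\end{abstract}

\maketitle

\section{Preliminaries and Notation}

Let $\H$ be a real \emph{Hilbert space}, in which norm convergence is written $\to$ and weak convergence $\wto$. Given nonempty closed convex sets $C_1,\dots,C_N\subseteq\H$, the \emph{convex feasibility problem} asks for a point
$$x\in C_1\cap\dots\cap C_N.$$
We do not assume that one exists. The list of sets is extended by $C_{k+N}:=C_k$, and \emph{periodic} always means $N$-periodic.

Borwein and Tam introduced the cyclic Douglas--Rachford method for this problem in \cite{BT14}, and described its behaviour for arbitrary such sets in \cite[Th.~2.8]{BT15}. Their proof passes through seven lemmas, and quotes three theorems on the asymptotics of nonexpansive iterations. The proof below has three lemmas and quotes no such theorem. The two are compared in Remark~\ref{rem:compare}.

\subsection{Firmly Nonexpansive Mappings}
Let $C\subseteq\H$ be nonempty, closed and convex. The \emph{projection} $P_Cx$ is the point of $C$ nearest to $x$. It is characterized by
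\begin{equation}\label{eq:var}
 p=P_Cx\iff p\in C\text{ and }\langle x-p,c-p\rangle\leq0\text{ for all }c\in C.
\end{equation}
The \emph{reflection} in $C$ is $R_C:=2P_C-I$.

\begin{definition}
A mapping $T:\H\to\H$ is \emph{nonexpansive} if it is $1$-Lipschitz, and \emph{firmly nonexpansive} if, for all $x,y\in\H$,
\begin{equation}\label{eq:firm}
 \|x-y\|^2\geq\|Tx-Ty\|^2+\|(x-y)-(Tx-Ty)\|^2.
\end{equation}
Its set of fixed points is denoted by $\Fix T$.
\end{definition}

The next fact is standard (see \cite[Ch.~4]{BC11}).

\begin{fact}[Projections and reflections]\label{fact:firm}
If $A,B\subseteq\H$ are nonempty, closed and convex, then $P_A$ and $\frac12(I+R_BR_A)$ are firmly nonexpansive.
\end{fact}
\begin{proof}
Given $T,x,y$, put $s:=Tx-Ty$ and $t:=x-y-s$. Then \eqref{eq:firm} reads $\|s+t\|^2\geq\|s\|^2+\|t\|^2$, while nonexpansiveness of $2T-I$ reads $\|s+t\|\geq\|s-t\|$. Both say that $\langle s,t\rangle\geq0$. For a projection, this follows by adding two instances of \eqref{eq:var}. Hence reflections are nonexpansive, and so is $R_BR_A$.
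\end{proof}

\subsection{The Method of Cyclic Projections}
Write $P_k:=P_{C_k}$ and $R_k:=R_{C_k}$. The \emph{method of cyclic projections} is the iteration
$$q_1\in C_1,\qquad q_{k+1}:=P_{k+1}q_k.$$
A periodic sequence of this kind is a \emph{projection cycle}. When one exists, the \emph{difference vectors} are
$$d^i:=q_{i+1}-q_i\qquad(i=1,\dots,N).$$
They are the same for every projection cycle (see \cite{BBL97}); the proof of Theorem~\ref{th:main} shows this too.

\subsection{The Cyclic Douglas--Rachford Method}
The \emph{Douglas--Rachford operator} of the pair $(C_k,C_{k+1})$, written $T_{k,k+1}$ in \cite{BT15}, is
\begin{equation}\label{eq:T}
 T_k:=\tfrac12(I+R_{k+1}R_k)=I-P_k+P_{k+1}R_k.
\end{equation}
The \emph{cyclic Douglas--Rachford operators} are $T_{[\sigma_i]}:=T_{i+N-1}\cdots T_{i+1}T_i$.

An \emph{orbit} is a sequence $(z_k)_{k=1}^\infty$ with $z_{k+1}=T_kz_k$ for all $k$. The \emph{cyclic Douglas--Rachford sequences} with initial point $x_0\in\H$ are read off from the orbit with $z_1=x_0$:
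\begin{equation}\label{eq:x}
 x_n^i:=z_{(n-1)N+i}\qquad(n\geq1,\ 1\leq i\leq N+1).
\end{equation}

\begin{remark}[Periodic orbits]\label{rem:orbits}
The fixed points of $T_{[\sigma_i]}$ are exactly the $i$th terms of periodic orbits. So the sets $\Fix T_{[\sigma_i]}$ are all nonempty if a periodic orbit exists, and all empty otherwise.

As observed in \cite[Rem.~1.5]{BT15}, $T_k$ agrees with $P_{k+1}$ on $C_k$; this is clear from \eqref{eq:T}. Thus cyclic projections generate orbits, and every projection cycle is a periodic orbit.\qede
\end{remark}

\section{The Dichotomy Theorem}

The first of the three lemmas compares two orbits.

\begin{lemma}\label{lem:two}
Let $(z_k)$ and $(y_k)$ be orbits, and $e_k:=z_k-y_k$. Then $\|e_k\|$ is nonincreasing and $e_{k+1}-e_k\to0$.
\end{lemma}
\begin{proof}
Fact~\ref{fact:firm} gives $\|e_k\|^2-\|e_{k+1}\|^2\geq\|e_k-e_{k+1}\|^2$. Sum over $k$.
\end{proof}

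The second contains all that is special to the Douglas--Rachford operator. The idea is to project both $z_k$ and its reflection onto the next set, and to measure from the midpoint of the results.

\begin{lemma}\label{lem:mid}
Every orbit $(z_k)$ satisfies
\begin{equation}\label{eq:three}
 P_{k+1}R_kz_k-P_{k+1}z_k\to0,\qquad P_{k+1}R_kz_k-P_{k+1}z_{k+1}\to0.
\end{equation}
If $(z_k)$ is periodic, then both differences vanish for all $k$, and $(P_kz_k)$ is a projection cycle.
\end{lemma}
\begin{proof}
Set
$$r_k:=z_k-P_kz_k,\qquad a_k:=P_{k+1}z_k,\qquad b_k:=P_{k+1}R_kz_k,$$
and let $c_k:=\frac12(a_k+b_k)\in C_{k+1}$. Then $z_k-R_kz_k=2r_k$ and $a_k-b_k=2(c_k-b_k)$, while $z_{k+1}=r_k+b_k$ by \eqref{eq:T}. Apply \eqref{eq:firm} to $P_{k+1}$, first at the points $z_k,R_kz_k$ (dividing by $4$), and then at the points $z_{k+1},c_k$:
\begin{equation}\label{eq:key}
\begin{aligned}
 \|r_k\|^2&\geq\|c_k-b_k\|^2+\|z_{k+1}-c_k\|^2\\
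 &\geq\|c_k-b_k\|^2+\|P_{k+1}z_{k+1}-c_k\|^2+\|r_{k+1}\|^2.
\end{aligned}
\end{equation}
Summing over $k$ gives $c_k-b_k\to0$ and $P_{k+1}z_{k+1}-c_k\to0$, whence \eqref{eq:three}.

If $(z_k)$ is periodic, then so are the two differences, which must therefore be zero. Thus $P_{k+1}$ sends both $z_k$ and $R_kz_k$ to $P_{k+1}z_{k+1}$. Since the inequality in \eqref{eq:var} is affine in $x$, it sends their midpoint $P_kz_k$ there as well.
\end{proof}

The third lemma comes from comparing an orbit with a shift of itself.

\begin{lemma}\label{lem:conv}
Let $(z_k)$ be an orbit with a bounded subsequence. Then $z_k-\bar z_k\wto0$ for some periodic orbit $(\bar z_k)$.
\end{lemma}
\begin{proof}
Let $S:=T_N\cdots T_1$, which is nonexpansive, and for $n\geq0$ put
$$w_n:=z_{nN+1}=S^nz_1,\qquad u_n:=w_{n+1}-w_n.$$
Each $z_k$ reaches a term of $(w_n)$ in fewer than $N$ steps, and $T_1,\dots,T_N$ map bounded sets to bounded sets. So $(w_n)$ also has a bounded subsequence.

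Lemma~\ref{lem:two}, applied to the orbits $(z_{k+N})$ and $(z_k)$ over $N$ consecutive steps, gives $u_{n+1}-u_n\to0$. Hence, for each fixed $m\geq1$,
$$m\limsup_{n\to\infty}\|u_n\|=\limsup_{n\to\infty}\|u_n+\dots+u_{n+m-1}\|\leq\|w_m-w_0\|,$$
because the sum equals $S^nw_m-S^nw_0$. Letting $m\to\infty$ along the bounded subsequence shows that $u_n\to0$.

The sequence $(w_n)$ has a weak cluster point. Let $w$ be any one, say $w_{n_j}\wto w$. Expanding the squares gives
\begin{equation}\label{eq:opial}
 \|w_{n_j}-y\|^2-\|w_{n_j}-w\|^2\to\|w-y\|^2\quad\text{for all }y\in\H.
\end{equation}
For $y=Sw$ this limit is at most $0$, since $(w_{n_j})$ is bounded and $\|w_n-Sw\|\leq\|u_n\|+\|w_n-w\|$. Thus $Sw=w$. Consequently $\|w_n-w\|$ is nonincreasing, and $(w_n)$ is bounded. The same applies to any other weak cluster point $w'$, so $\|w_n-w'\|^2-\|w_n-w\|^2$ converges. By \eqref{eq:opial} its limit is $\|w-w'\|^2$, and by symmetry it is $-\|w-w'\|^2$. Therefore $w'=w$, and $w_n\wto w$.

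Let $(\bar z_k)$ be the orbit with $\bar z_1=w$, which is periodic as $Sw=w$. The sequence $(z_k-\bar z_k)$ tends weakly to $0$ along $k\equiv1\pmod N$, and its consecutive differences tend to $0$ by Lemma~\ref{lem:two}. So it tends weakly to $0$ along every residue class.
\end{proof}

The theorem of Borwein and Tam \cite[Th.~2.8]{BT15} now follows.

\begin{theorem}[Cyclic Douglas--Rachford dichotomy]\label{th:main}
Let $x_0\in\H$, define $x_n^i$ by \eqref{eq:x}, and let $i$ range over $1,\dots,N$.
\begin{enumerate}[(a)]
\item As $n\to\infty$,
$$P_{i+1}R_ix_n^i-P_{i+1}x_n^{i+1}=(x_n^{i+1}-x_n^i)-(P_{i+1}x_n^{i+1}-P_ix_n^i)\to0,$$
and also $P_{i+1}R_ix_n^i-P_{i+1}x_n^i\to0$.
\item One, and only one, of two cases occurs.
\begin{enumerate}[(i)]
\item All the sets $\Fix T_{[\sigma_i]}$ are empty, and $\|x_n^i\|\to+\infty$ for every $i$.
\item All the sets $\Fix T_{[\sigma_i]}$ are nonempty and, for every $i$,
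$$x_n^i\wto x^i\in\Fix T_{[\sigma_i]},\qquad x^{i+1}=T_ix^i,$$
where $x^{N+1}:=x^1$. The points $P_ix^i$ form a projection cycle, and
\begin{gather}
 x_n^{i+1}-x_n^i=P_{i+1}R_ix_n^i-P_ix_n^i\to d^i,\label{eq:c1}\\
 P_{i+1}x_n^{i+1}-P_ix_n^i\to d^i,\label{eq:c2}\\
 x^{i+1}-x^i=P_{i+1}x^{i+1}-P_ix^i=d^i,\label{eq:c3}\\
 P_{i+1}R_ix^i=P_{i+1}x^{i+1}.\label{eq:c4}
\end{gather}
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The equality is \eqref{eq:T}, and the limits are \eqref{eq:three}.

(b) By Remark~\ref{rem:orbits}, the two cases are distinguished by whether a periodic orbit exists. If none does, Lemma~\ref{lem:conv} gives $\|z_k\|\to+\infty$, which is (i).

If one does, then $(z_k)$ is bounded by Lemma~\ref{lem:two}. Let $(\bar z_k)$ be the periodic orbit given by Lemma~\ref{lem:conv}, and put $x^i:=\bar z_i$. Then $x_n^i\wto x^i\in\Fix T_{[\sigma_i]}$ and $x^{i+1}=T_ix^i$. By Lemma~\ref{lem:mid}, \eqref{eq:c4} holds and $(P_k\bar z_k)$ is a projection cycle. Next, Lemma~\ref{lem:two} shows that
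$$x_n^{i+1}-x_n^i\to y_{i+1}-y_i\quad\text{for every periodic orbit }(y_k).$$
So $y_{i+1}-y_i$ is the same for all periodic orbits, among which are $(\bar z_k)$, $(P_k\bar z_k)$ and every other projection cycle. Thus $d^i$ is well defined, and we obtain \eqref{eq:c3} and, with \eqref{eq:T}, also \eqref{eq:c1}. Finally, \eqref{eq:c1} and (a) give \eqref{eq:c2}.
\end{proof}

Two earlier results are special cases: the convergence theorem for consistent problems \cite[Th.~3.1]{BT14}, and the dichotomy for cyclic projections \cite[Th.~5.2.1]{BBL97}.

\begin{corollary}[Consistent problems]
If $\bigcap_{i=1}^NC_i\neq\emptyset$, then the sequences $(x_n^i)_{n=1}^\infty$ have a common weak limit $x$, and $P_1x=\dots=P_Nx\in\bigcap_{i=1}^NC_i$.
\end{corollary}
\begin{proof}
A common point of the sets gives a constant projection cycle. So case (ii) occurs with every $d^i=0$, and \eqref{eq:c3} applies.
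\end{proof}

\begin{corollary}[Cyclic projections]\label{cor:proj}
Let $(q_k)$ be generated by cyclic projections. If there is no projection cycle, then $\|q_k\|\to+\infty$. Otherwise $q_k-\bar q_k\wto0$ for some projection cycle $(\bar q_k)$, and $q_{nN+i+1}-q_{nN+i}\to d^i$ for each $i$.
\end{corollary}
\begin{proof}
Take $x_0:=q_1$, so that $z_k=q_k$. By Remark~\ref{rem:orbits} and the theorem, case (ii) occurs exactly when a projection cycle exists. In that case $x^i=P_ix^i$, since $C_i$ is weakly closed.
\end{proof}

\begin{remark}[The statement of part (a)]
In \cite[Th.~2.8(a)]{BT15}, the left side of the equality is printed as $P_{i+1}R_ix_n^i-P_{i+1}x_n^i$. The last superscript is a misprint: for $\H=\mathbb R$, $C_1=\{0\}$, $C_2=\mathbb R$, $x_0=1$ and $n=i=1$, the two sides would be $-2$ and $-1$. Theorem~\ref{th:main}(a) gives the intended equality, and shows that the printed expression tends to zero as well.\qede
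\end{remark}

\begin{remark}[Comparison with earlier work]\label{rem:compare}
The only earlier proof known to us is that of \cite{BT15}. It is simplified here in three ways.

First, \cite{BT15} relies on the dichotomy for cyclic projections \cite[Th.~5.2.1]{BBL97}, both for the divergence in (i) and for the difference vectors in (ii). Here Lemma~\ref{lem:conv} gives the divergence, because it asks only for a bounded subsequence, and Lemma~\ref{lem:mid} exhibits a projection cycle. That dichotomy thereby changes from an ingredient into Corollary~\ref{cor:proj}.

Second, \cite{BT15} shows that $T_{[\sigma_i]}$ is an averaged mapping, and invokes \cite[Th.~2.1]{BBR78}, the demiclosedness principle and \cite[Th.~5.22]{BC11}. The proof of Lemma~\ref{lem:conv} takes the place of all of these.

Third, the two-line estimate \eqref{eq:key} replaces the inner product estimates and the double sum of \cite[Lem.~2.5--2.7]{BT15}.

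Several ideas are borrowed. Lemma~\ref{lem:two} is the telescoping argument of \cite[Lem.~2.2]{BT15}, applied to an arbitrary pair of orbits, and the monotonicity of $\|r_k\|$ is in \cite[Lem.~2.5]{BT15}. The conclusion of Lemma~\ref{lem:conv} is classical; see Bruck and Reich \cite[Cor.~1.3 and 1.4]{BR77} and \cite[Th.~5.22]{BC11}. In its proof, the comparison of $m$ steps with one step follows Baillon, Bruck and Reich \cite[Th.~2.1]{BBR78}, and the use of \eqref{eq:opial} is Opial's argument \cite{O67}. For affine sets in Euclidean space, Dinh, Jansen and Luke \cite[Prop.~1]{DJL25} show that periodic orbits project to projection cycles, for a relaxed method as well. We have not seen the midpoint estimate \eqref{eq:key} elsewhere.\qede
\end{remark}

\section{The Case of Two Sets}

Let $N=2$. A \emph{best approximation pair} is a minimizer of $\|c_1-c_2\|$ over $C_1\times C_2$, and the \emph{displacement vector} is $v:=P_{\overline{C_2-C_1}}(0)$. The following fact goes back to Cheney and Goldstein \cite[Th.~2]{CG59}; see also \cite{BB93}.

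\begin{fact}[Cycles for two sets]\label{fact:pairs}
A pair $(q_1,q_2)$ is a best approximation pair if and only if $q_2=P_2q_1$ and $q_1=P_1q_2$. In that case $q_2-q_1=v$.
\end{fact}
\begin{proof}
The two equations are clearly necessary. If they hold, then adding the corresponding inequalities \eqref{eq:var} gives
$$\langle0-(q_2-q_1),(c_2-c_1)-(q_2-q_1)\rangle\leq0\quad\text{for all }c_1\in C_1,\ c_2\in C_2.$$
By \eqref{eq:var} again, $q_2-q_1=v$, the element of least norm in $\overline{C_2-C_1}$.
\end{proof}

With this we recover \cite[Th.~3.2]{BT15}.

\begin{theorem}[Two set dichotomy]
For $N=2$, case (ii) of Theorem~\ref{th:main} occurs if and only if a best approximation pair exists. Then $d^1=v=-d^2$, and
$$(P_1x^1,P_2x^2)=(P_1R_2x^2,P_2R_1x^1)$$
is such a pair.
\end{theorem}
\begin{proof}
Case (ii) occurs exactly when there is a projection cycle, and $P_1x^1,P_2x^2$ then form one. Apply Fact~\ref{fact:pairs} and \eqref{eq:c4}.
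\end{proof}

\section{Final Remarks}

The proof separates the theorem into two independent parts. Lemmas~\ref{lem:two} and~\ref{lem:conv} hold for any periodic sequence of firmly nonexpansive mappings, and they yield the dichotomy. Lemma~\ref{lem:mid} uses no compactness, and it controls the projections of the iterates.

Both parts also give explicit bounds. Summing \eqref{eq:key}, and in case (ii) the inequality in the proof of Lemma~\ref{lem:two}, we find
\begin{align*}
 \sum_{n=1}^\infty\sum_{i=1}^N\|P_{i+1}R_ix_n^i-P_{i+1}x_n^i\|^2&\leq4\|x_0-P_1x_0\|^2,\\
 \sum_{n=1}^\infty\sum_{i=1}^N\|x_n^{i+1}-x_n^i-d^i\|^2&\leq\|x_0-x^1\|^2.
\end{align*}
Rates of convergence for the iterates themselves, which \cite[Sec.~4]{BT15} asks about, are not addressed here.

\footnotesize
\begin{thebibliography}{99}

\bibitem{BBR78}
J.B. Baillon, R.E. Bruck and S. Reich.
\newblock On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces.
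\newblock Houston J. Math., 4(1):1--9 (1978).

\bibitem{BB93}
H.H. Bauschke and J.M. Borwein.
\newblock On the convergence of von Neumann's alternating projection algorithm for two sets.
\newblock Set-Valued Anal., 1:185--212 (1993).

\bibitem{BBL97}
H.H. Bauschke, J.M. Borwein and A.S. Lewis.
\newblock The method of cyclic projections for closed convex sets in Hilbert space.
\newblock Contemp. Math., 204:1--38 (1997).

\bibitem{BC11}
H.H. Bauschke and P.L. Combettes.
\newblock Convex Analysis and Monotone Operator Theory in Hilbert Spaces.
\newblock Springer (2011).

\bibitem{BT14}
J.M. Borwein and M.K. Tam.
\newblock A cyclic Douglas--Rachford iteration scheme.
\newblock J. Optim. Theory Appl., 160:1--29 (2014).

\bibitem{BT15}
J.M. Borwein and M.K. Tam.
\newblock The cyclic Douglas--Rachford method for inconsistent feasibility problems.
\newblock J. Nonlinear Convex Anal., 16(4) (2015). Numbering as in arXiv:1310.2195.

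\bibitem{BR77}
R.E. Bruck and S. Reich.
\newblock Nonexpansive projections and resolvents of accretive operators in Banach spaces.
\newblock Houston J. Math., 3(4):459--470 (1977).

\bibitem{CG59}
W. Cheney and A.A. Goldstein.
\newblock Proximity maps for convex sets.
\newblock Proc. Amer. Math. Soc., 10:448--450 (1959).

\bibitem{DJL25}
T.L. Dinh, G.S.M. Jansen and D.R. Luke.
\newblock Cyclic relaxed Douglas--Rachford splitting for inconsistent nonconvex feasibility.
\newblock arXiv:2502.12285 (2025).

\bibitem{O67}
Z. Opial.
\newblock Weak convergence of the sequence of successive approximations for nonexpansive mappings.
\newblock Bull. Amer. Math. Soc., 73:591--597 (1967).

\end{thebibliography}
\end{document}
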